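# The price of an unknown noise amplitude in SignSGD+

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of finite sums of convex Lipschitz functions on $\mathbb R^d$ from $T$ noisy signs of stochastic subgradients. Chzhen and Schechtman showed that uniform noise under the sign gives error $G_\infty R\sqrt{d/T}$, where $G_\infty$ is a known bound on the subgradient coordinates and $R$ is a known bound on the distance to a minimizer. We determine what is possible when one only knows that $G_\infty\in[1,\ell]$ and observes nothing but the signs. For $T\ge(1+\log_2\ell)^3$, the optimal expected error is, up to universal constants,
$$G_\infty R\sqrt{\frac{d+\sqrt d\,\log \ell}{T}}.$$
The lower bound uses sums with many terms. It covers all methods that add hidden symmetric noise with i.i.d. coordinates, even if the noise law is chosen adaptively. The matching algorithm uses only uniform noise. In this model, adaptation is therefore free exactly when $\log\ell=O(\sqrt d)$.

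## 1 Introduction

This work measures the cost of running a sign method without knowing the scale of the gradients. The problem is
$$\min_{x\in\mathbb R^d}\Big\{f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x)\Big\},$$
where the $f_i$ are convex and Lipschitz.

SignSGD [4] moves along $-\operatorname{sign}(g_t)$, where $g_t$ is a subgradient of a randomly chosen $f_i$. It needs one bit per coordinate, but it can fail to converge [16]. Adding noise before taking the sign reduces its bias [8, 18]. Chzhen and Schechtman [9] analysed the iteration
$$x_{t+1}=x_t-\gamma\operatorname{sign}(g_t+G_\infty U_t),\qquad U_t\sim\mathrm{Unif}([-1,1]^d).\tag{SignSGD+}$$
If $\|g_t\|_\infty\le G_\infty$, the sign has conditional mean $g_t/G_\infty$. The expected error after $T$ steps is then at most $G_\infty R\sqrt{d/T}$.

The amplitude matters: a small one clips the subgradients, and a large one drowns them. Remark 1 of [9] asks whether one can adapt to $G_\infty$, as AdaGrad [11] does with unquantized gradients. The conclusion of [9] names the need for such constants as its main limitation.

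The closest work to ours is that of Yu, Pan, Liu, Zou and Zhang [20], who answered this question when gradient magnitudes are available. Their StoSignSGD uses the running maximum of these magnitudes as the amplitude. Scaled sign compressors, used for instance in [15], transmit a magnitude with each sign vector. Neither option exists if the summands are held by devices that report only signs.

To our knowledge, this case has remained open. Lower bounds for optimization with quantized gradients, such as [1], assume a known scale. Carmon and Hinder [6] introduced the price of adaptivity for unquantized stochastic gradients, where an unknown Lipschitz constant alone costs only a constant factor. Adaptation to an unknown variance under communication constraints was studied for Gaussian mean estimation in [5].

**Contributions.** Suppose that $R$ is known and that $G_\infty\in[1,\ell]$. Put $\Lambda=1+\lfloor\log_2\ell\rfloor$.

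We first show that, for $T\ge\Lambda$, no method using signs with hidden, symmetric, i.i.d. noise can guarantee an error of smaller order than $G_\infty R\sqrt{(d+\sqrt d\Lambda)/T}$ (Theorem 1). Query points, noise laws and output are otherwise arbitrary.

We then attain this rate for $T\ge\Lambda^3$ (Theorem 2). The algorithm is a single projected run of SignSGD+ whose amplitude is raised by sequential tests. In comparison, splitting the budget among $\Lambda$ runs gives even the correctly tuned run a guarantee of only $G_\infty R\sqrt{d\Lambda/T}$.

Two further results delimit the phenomenon. Asymmetric noise removes the price once $T\ge\Lambda^2$. With symmetric noise and $T\ge\Lambda$, any signs-only version of the coordinate-wise guarantee of [20] loses a factor of order at least $\sqrt\Lambda$, in every dimension.

Several tools are classical. The lower bound combines Assouad's method [19], used for optimization bounds of the type in [2], with the second moment method for sparse signal detection [3, 14]. The algorithm compares neighbouring scales as in Lepski's method [17] and accounts for clipping in the spirit of [10]. It uses an inner-product statistic as in [7], and it concentrates samples on suspicious hypotheses as in [13].

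**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $u^j$ for the $j$-th coordinate of $u$, and $\Pi$ for the projection onto the unit ball. The sign acts coordinate-wise, and $\operatorname{sign}(0)$ is an independent fair $\pm1$ coin. The letter $C$ denotes universal constants, which we do not optimize. Replacing $f_i$ by $f_i(x_1+R\,\cdot)/R$, we take $x_1=0$ and $R=1$ throughout.

## 2 The core obstruction: a lower bound for finite sums

We use the function class of [9, Section 2].

**Assumption 1.** Each $f_i$ is convex and $G_\infty$-Lipschitz for the $\ell_1$-norm, and comes with a measurable choice of subgradient $g_i(x)$. The average $f$ has a minimizer $x_*$ with $\|x_*\|\le1$. The number $n$ is arbitrary.

**Definition 1.** A *symmetric sign method* makes at most $T$ queries. At query $t$ it chooses a point $x_t\in\mathbb R^d$ and a symmetric probability law $\nu_t$ on $\mathbb R$, using past answers and internal randomness. It receives only
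$$s_t=\operatorname{sign}\big(g_{i_t}(x_t)+W_t\big),\qquad i_t\sim\mathrm{Unif}(\{1,\dots,n\}),\quad W_t\sim\nu_t^{\otimes d},$$
where $i_t$ and $W_t$ are fresh and independent. Finally it outputs some $\hat x\in\mathbb R^d$. A query has *amplitude* $G$ if $\nu_t=\mathrm{Unif}([-G,G])$.

The definition covers SignSGD, SignSGD+ and Gaussian corruption, with any step sizes, momentum or restarts computed from the signs. The quantity of interest is
$$\mathcal R(T,d,\ell)=\inf_{\text{method}}\ \sup_{G_\infty\in[1,\ell]}\ \sup_{f}\ \frac{\mathbb E[f(\hat x)-f(x_*)]}{G_\infty},$$
where the last supremum is over Assumption 1.

**Theorem 1.** *For all $T,d,\ell\ge1$,*
$$\mathcal R(T,d,\ell)\ge\frac1{1000}\sqrt{\frac{d+\sqrt d\,\min(\Lambda,T)}{T}}.$$

The hard instances are indexed by a level $k\in\{0,\dots,\Lambda-1\}$ and a vector $\theta\in\{-1,0,1\}^d$, whose support $S$ has size $p$. Fix an integer $M\ge1$ and put
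$$\alpha=\frac{2^{k-1}}{M+1},\qquad y_m=2^{k-1}+m\alpha\quad(0\le m\le M+1).$$
Let $\xi_1,\dots,\xi_n$ enumerate $\{\pm y_1,\dots,\pm y_M\}^d$, and set
$$f_i(x)=\langle\xi_i,x\rangle+\alpha\sum_{j\in S}\Big|x^j-\frac{\theta^j}{\sqrt p}\Big|,\qquad g_i(x)=\xi_i+\alpha\,\sigma_\theta(x).$$
Here $\sigma_\theta^j(x)=0$ for $j\notin S$. For $j\in S$, it equals $1$ if $x^j\ge\theta^j/\sqrt p$ and $-1$ otherwise.

The linear terms average to zero, so $f$ attains its minimum $0$ at $\theta/\sqrt p$. Assumption 1 holds with $G_\infty=2^k\le\ell$.

**Lemma 1.** *On this instance, the answer to a query $(x,\nu)$ has independent coordinates with means $\mu_k(\nu)\sigma_\theta^j(x)$. The numbers $\mu_k(\nu)\ge0$ do not depend on $\theta$ or $x$, and*
$$\boxed{\ \sum_{k=0}^{\Lambda-1}\mu_k(\nu)\le\frac1M\ }\tag{1}$$

*Proof.* Independence follows from the product structure. The function $\phi(y)=\mathbb E_{W\sim\nu}\operatorname{sign}(y+W)$ is odd and nondecreasing, with values in $[-1,1]$. By oddness, the means have the stated form with
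$$\mu_k(\nu)=\frac1{2M}\sum_{m=1}^M\big(\phi(y_{m+1})-\phi(y_{m-1})\big)\le\frac{\phi(2^k)-\phi(2^{k-1})}{M}.$$
Summing over $k$ gives (1), since $0\le\phi\le1$ on the positive half-line. ∎

**Lemma 2.** *Fix a symmetric sign method. The expectations below include the draw of $\theta$.*

*(i) Let $p=d$, $M=\lceil10\sqrt T\rceil$, and let $\theta$ be uniform on $\{\pm1\}^d$. For every level $k$,*
$$\mathbb Ef(\hat x)\ge\frac{2^k}{500}\sqrt{\frac dT}.$$

*(ii) Let $p=\lfloor\sqrt d\rfloor$ and $M=\lceil60\sqrt{T/\Lambda}\rceil$. Fix $p$ disjoint groups of $p$ coordinates. Form $\theta$ by choosing, independently in each group, a uniform coordinate and a uniform sign. For at least half of the levels $k$,*
$$\mathbb Ef(\hat x)\ge\frac{2^k}{500}\sqrt{\frac{p\min(\Lambda,T)}T}.$$

*Proof.* We may assume that exactly $T$ queries are made. Let $P_0$ be the law of the transcript, including the method's internal randomness, when all signs are independent fair coins.

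Fix $k$, let $v=1/100$, and define
$$V_k=\sum_{t\le T}\mu_k(\nu_t)^2,\qquad E=\{V_k\le v\},\qquad\tilde\mu_t=\mu_k(\nu_t)\,\mathbf 1\Big\{\sum_{\tau\le t}\mu_k(\nu_\tau)^2\le v\Big\}.$$
The number $\tilde\mu_t$ is determined before $s_t$ is drawn, and $\sum_t\tilde\mu_t^2\le v$ always. Let $Q_\theta$ be the law with density
$$L_\theta=\prod_{t,j}\big(1+\tilde\mu_t\,\sigma^j_\theta(x_t)\,s_t^j\big)$$
with respect to $P_0$. By Lemma 1, it agrees on $E$ with the true law of the transcript. Write $\bar Q=\mathbb E_\theta Q_\theta$.

*Step 1: under $Q_\theta$, the signs of $\theta$ are not learnt.* Let $\theta'$ be obtained from $\theta$ by flipping one coordinate $j\in S$. The Kullback–Leibler divergence between $\pm1$ coins of means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. The chain rule gives $\mathrm{KL}(Q_\theta\|Q_{\theta'})\le4v/(1-v)$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence
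$$Q_\theta(\hat x^j\theta^j\le0)+Q_{\theta'}(\hat x^j\theta'^j\le0)\ge3/4.$$

Let $e_\theta\in[0,1]$ be the fraction of $j\in S$ with $\hat x^j\theta^j\le0$. Averaging the last inequality gives $\mathbb E_\theta\mathbb E_{Q_\theta}e_\theta\ge3/8$. Since $f(\hat x)\ge\alpha\sqrt p\,e_\theta\mathbf 1_E$, under the true law we have
$$\mathbb Ef(\hat x)\ge\frac{2^{k-1}\sqrt p}{M+1}\Big(\frac38-\bar Q(E^c)\Big).\tag{2}$$
In case (i), inequality (1) gives $V_k\le T/M^2\le v$, so $E^c$ is empty. As $M+1\le12\sqrt T$, this proves (i).

*Step 2: in case (ii), most levels are not noticed.* By (1), $\sum_kV_k\le T/M^2$. Thus at least half of the levels satisfy
$$\mathbb E_{P_0}V_k\le\frac{2T}{\Lambda M^2}\le\frac v{16}.$$
For such a level, $P_0(E^c)\le1/16$.

Now let $\theta,\theta'$ have supports $S,S'$. Under $P_0$, the factor of $L_\theta L_{\theta'}$ from query $t$ has conditional expectation
$$\prod_j\big(1+\tilde\mu_t^2\,\sigma_\theta^j(x_t)\sigma_{\theta'}^j(x_t)\big)\le\exp\big(\tilde\mu_t^2|S\cap S'|\big).$$
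Dividing each factor by this bound produces a supermartingale, so $\mathbb E_{P_0}L_\theta L_{\theta'}\le e^{v|S\cap S'|}$. For independent $\theta,\theta'$, the overlap $|S\cap S'|$ is binomial with parameters $p$ and $1/p$. Therefore
$$\mathrm{TV}(\bar Q,P_0)\le\tfrac12\sqrt{\chi^2(\bar Q\|P_0)}\le\tfrac12\sqrt{\exp(e^v-1)-1}\le\tfrac1{16}.$$
It follows that $\bar Q(E^c)\le1/8$. Insert this into (2) and use $M+1\le62\max(1,\sqrt{T/\Lambda})$. ∎

*Proof of Theorem 1.* Take the larger of the two bounds in Lemma 2, and use $\lfloor\sqrt d\rfloor\ge\sqrt d/2$. ∎

**Remark 1 (No scale-free method).** If $\Lambda\ge T$, then $\mathcal R(T,d,\ell)\ge d^{1/4}/1000$. So no symmetric sign method has an error bound $G_\infty\varepsilon_T$ with $\varepsilon_T\to0$ that holds for all $G_\infty\ge1$, even when $d=1$.

**Lessons learnt.** By (1), each query divides a fixed amount of sensitivity among the scales, so every scale must be watched separately. However, noticing a signal is cheaper than estimating it. Estimation produces the term $d$ in Theorem 1, while detection produces only $\sqrt d$ per scale. This suggests optimizing at one scale and merely testing the others.

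## 3 Measuring the clipping bias with signs

Let $K$ be the smallest power of two with $K\ge\Lambda$, and let $k_*=\lceil\log_2G_\infty\rceil\le K$. Write $\bar g(x)=\frac1n\sum_ig_i(x)$, which is a subgradient of $f$ at $x$.

For $0\le k\le K$, let $m_k(x)$ be the mean answer to a query of amplitude $2^k$ at $x$. Then $2^km_k(x)$ is the average of the $g_i(x)$ after clipping their coordinates to $[-2^k,2^k]$. In particular, $2^km_k=\bar g$ for $k\ge k_*$.

Put $\delta_k=m_k-\frac12m_{k-1}$ for $k\ge1$. For every $J\in\{0,\dots,K\}$, telescoping gives
$$\bar g=2^Jm_J+\sum_{J<k\le k_*}2^k\delta_k,\qquad\text{and}\qquad\delta_k=0\ \text{ for }k>k_*.\tag{3}$$

Along a trajectory, we will need to control both $\sum_t\delta_k(x_t)$ and $\sum_t\langle\delta_k(x_t),x_t\rangle$. For $\|x\|\le1$, define the linear map
$$\Psi_xy=\tfrac13\big(y,\langle x,y\rangle\big)\in\mathbb R^{d+1}.$$
Its operator norm is at most $1/2$.

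A *probe* of level $k$ at $x$, with rate $q\in(0,1]$, is the following random vector. With probability $1-q$, it is zero and uses no query. Otherwise we *execute* it: we query $x$ with amplitudes $2^k$ and $2^{k-1}$, receive $s$ and $s'$, and return $q^{-1}\Psi_x(s-s'/2)$.

The next two lemmas are proved in Appendix A.

**Lemma 3.** *A probe $a$ satisfies*
$$\mathbb Ea=\Psi_x\delta_k(x),\qquad\|\mathbb Ea\|\le\sqrt d,\qquad\|a\|\le\frac{\sqrt d}q,\qquad\mathbb E\|a\|^2\le\frac dq.$$
*If $k=k_*+r$ with $r\ge1$, then $a=a'+a''$ with $a',a''$ centered. Moreover, for all $u\in\mathbb R^{d+1}$,*
$$\mathbb E\|a'\|^2\le\frac{d4^{-r}}q,\qquad\mathbb Ee^{\langle u,a''\rangle}\le e^{\|u\|^2/(2q^2)},\qquad\mathbb E\langle u,a\rangle^2\le\frac{(1+d4^{-r})\|u\|^2}q.$$

At levels $k\le k_*$, the coordinates of a probe can be strongly correlated, and our test statistic need not concentrate. There we use an inequality that involves no variance.

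**Lemma 4 (from Feige [12]).** *If $Y_1,\dots,Y_h$ are independent and $|Y_t-\mathbb EY_t|\le b$ for all $t$, then*
$$\mathbb P\Big(\sum_tY_t\ge\sum_t\mathbb EY_t-b\Big)\ge\frac1{13}.$$

## 4 Main results: an optimal adaptive SignSGD+

Set
$$N=\lfloor T/9\rfloor,\qquad D=d+\sqrt d\,K,\qquad H(w)=2^{12}DN\max\Big\{w,\frac1{Kw}\Big\}.$$

> **Algorithm 1.**
>
> *Initialization:* $x_1=0$, $J=0$, $\gamma=2/\sqrt{dN}$, and $w_k=1/K$, $\tau_k=1$ for $1\le k\le K$.
>
> For $t=1,\dots,N$:
>
> 1. Query $x_t$ with amplitude $2^J$, receive $s_t$, and set $x_{t+1}=\Pi(x_t-\gamma s_t)$.
> 2. For each $k>J$, put $\kappa_k=(1+\sum_{l\ge k}w_l)^2$. Draw two independent probes $a_{k,t},b_{k,t}$ of level $k$ at $x_t$, with rate $w_k/\kappa_k$.
> 3. Level $k>J$ *fires* if, for some $\tau\in\{\tau_k,\dots,t\}$,
> $$\Big\langle\sum_{u=\tau}^ta_{k,u},\ \sum_{u=\tau}^tb_{k,u}\Big\rangle>\kappa_k^2\,H(w_k).\tag{4}$$
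> 4. After all tests, process each level $k$ that fired. If $w_k<1$, double $w_k$ and set $\tau_k=t+1$. Otherwise set $J=\max(J,k)$.
>
> *Output:* $\hat x=\frac1N\sum_{t\le N}x_t$. If $N=0$, or if more than $T$ queries are requested, stop and output $0$.

**Description.** The weight $w_k$ records how suspicious level $k$ is. A level starts with a small share of the queries and asks for more each time it fires. It can change the amplitude only by firing at weight $1$.

Many levels may be suspicious at once, so the factors $\kappa_k$ ration the queries. Only levels $l\ge k$ enter $\kappa_k$. This favours the levels near $k_*$, which have the largest coefficients in (3).

**Theorem 2.** *Let Assumption 1 hold with $G_\infty\in[1,\ell]$, and let $T\ge\Lambda^3$. Algorithm 1 satisfies*
$$\mathbb E[f(\hat x)-f(x_*)]\le C\,G_\infty\sqrt{\frac{d+\sqrt d\,\Lambda}{T}}.$$

We analyse the algorithm without its cap on the number of queries, and restore the cap at the end. Let $J_t$ be the value of $J$ at the start of step $t$. Let $\bar\kappa_k$ be the value of $(1+\sum_{l\ge k}w_l)^2$ at the end of the run.

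For $w\in\{1/K,2/K,4/K,\dots,1\}$, the *phase* $I(k,w)$ is the set of steps that start with $J<k$ and $w_k=w$. It is an interval, possibly empty.

The proof rests on two lemmas, which hold under the assumptions of Theorem 2 when $N\ge1$. They are proved in Appendix A. The first says that levels above $k_*$ do little harm. The second says that bias does not accumulate unnoticed.

**Lemma 5.** *We have $\mathbb E\,2^{J_N}\le2^{k_*+1}$. For $1\le k\le k_*$, we also have $(\mathbb E\bar\kappa_k^2)^{1/2}\le(k_*-k+11)^2$.*

**Lemma 6.** *For every level $k$ and weight $w$,*
$$\mathbb E\Big\|\sum_{t\in I(k,w)}\Psi_{x_t}\delta_k(x_t)\Big\|\le C\sqrt{H(w)}\,(\mathbb E\bar\kappa_k^2)^{1/2}.$$

*Proof of Theorem 2.* Since $f(0)-f(x_*)\le G_\infty\sqrt d$, the case $N=0$ is immediate. Let $N\ge1$. The projected step gives
$$\langle s_t,x_t-x_*\rangle\le\frac{\|x_t-x_*\|^2-\|x_{t+1}-x_*\|^2}{2\gamma}+\frac{\gamma d}2.$$
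Multiply by the nondecreasing numbers $2^{J_t}$ and sum by parts. As $\|x_t-x_*\|\le2$, we obtain
$$\sum_t2^{J_t}\langle s_t,x_t-x_*\rangle\le2^{J_N}\Big(\frac2\gamma+\frac{\gamma dN}2\Big)=2^{J_N+1}\sqrt{dN}.\tag{5}$$

The conditional mean of $s_t$ is $m_{J_t}(x_t)$. Convexity, (3) and (5) therefore yield
$$\sum_t\mathbb E[f(x_t)-f(x_*)]\le2\sqrt{dN}\,\mathbb E2^{J_N}+\sum_{k=1}^{k_*}2^k\sum_w\mathbb E\sum_{t\in I(k,w)}\langle\delta_k(x_t),x_t-x_*\rangle.$$

We have $\langle y,x-x_*\rangle=3\langle\Psi_xy,(-x_*,1)\rangle$, so Lemma 6 bounds the innermost sums. Summing two geometric series gives $\sum_w\sqrt{H(w)}\le C\sqrt{DN}$. By Lemma 5, the right-hand side is at most
$$2^{k_*+2}\sqrt{dN}+C\sqrt{DN}\sum_{k=1}^{k_*}2^k(k_*-k+11)^2\le C\,G_\infty\sqrt{DN}.$$
Dividing by $N$ and applying Jensen's inequality proves the bound without the cap.

It remains to count queries. With $S_k=\sum_{l\ge k}w_l$, the rates at any step satisfy
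$$\sum_k\frac{w_k}{\kappa_k}\le\sum_k\Big(\frac1{1+S_{k+1}}-\frac1{1+S_k}\Big)\le1.$$
Hence the total number $X$ of executed probes satisfies $\mathbb E2^X\le e^{2N}$, and
$$\mathbb P(X>4N)\le(e^2/16)^N\le2^{-N}.$$
Outside this event, the algorithm makes $N+2X\le T$ queries. The cap thus adds at most $2^{-N}G_\infty\sqrt d\le G_\infty\sqrt{d/N}$ to the error. ∎

Theorems 1 and 2 together determine the adaptive rate.

**Corollary 1.** *If $T\ge\Lambda^3$, then, up to universal constants,*
$$\mathcal R(T,d,\ell)\asymp\sqrt{\frac dT}\cdot\sqrt{1+\frac{\log\ell}{\sqrt d}}.$$

**Remark 2 (On the dimension).** The first factor is the rate of SignSGD+ with known $G_\infty$, and the second is the price of adaptation. In fixed dimension, this price grows like $\sqrt{\log\ell}$ and persists as $T\to\infty$. In high dimension, it stays bounded for ranges as wide as $\ell=e^{\sqrt d}$.

### 4.1 On the role of symmetry

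Theorem 1 needs the noise to be symmetric. A known offset reveals directly whether a subgradient has been clipped.

**Proposition 1.** *Suppose that point masses are also allowed as noise laws in Definition 1. Under Assumption 1 with $G_\infty\in[1,\ell]$, some method that does not know $G_\infty$ has expected error at most*
$$C\,G_\infty\Big(\sqrt{\frac dT}+\frac{\sqrt d\,\Lambda}T\Big).$$

*Proof.* If $T<3$, output $0$. Otherwise run step 1 of Algorithm 1 for $N=\lfloor T/3\rfloor$ iterations and output the average iterate.

At each $x_t$, make two more queries, with constant noises $-2^J$ and $+2^J$. Increase $J$ by one if the first answer contains a $+1$ or the second contains a $-1$. This can happen only when $2^J\le G_\infty$. So there are at most $\Lambda$ increases, and $2^{J_N}\le2G_\infty$.

Let $\pi_t$ be the fraction of indices $i$ with $\|g_i(x_t)\|_\infty>2^{J_t}$. An increase occurs at step $t$ with conditional probability at least $\pi_t/2$. Hence $\mathbb E\sum_t\pi_t\le2\Lambda$. Moreover,
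$$\|\bar g(x_t)-2^{J_t}m_{J_t}(x_t)\|\le G_\infty\sqrt d\,\pi_t.$$
Together with (5), this gives $\sum_t\mathbb E[f(x_t)-f(x_*)]\le4G_\infty\sqrt{dN}+4G_\infty\sqrt d\,\Lambda$. ∎

### 4.2 Connection with StoSignSGD of [20]

Suppose that $|g_i^j|\le G^j$ for all $i,j$, and that $x_*\in[-1,1]^d$. By online-to-batch conversion, Theorem 1 of [20] gives error $O(\|G\|_1/\sqrt T)$ without knowledge of the vector $G$. The next result shows that this guarantee cannot be obtained from symmetrically corrupted signs alone. Here a large dimension does not help.

**Proposition 2.** *Extend Definition 1 by allowing a different symmetric noise law in each coordinate, with the coordinates still independent. For every such method, there exist $G\in[1,\ell]^d$ and a finite sum of convex functions as above such that*
$$\mathbb E[f(\hat x)-f(x_*)]\ge\frac{\|G\|_1}{1000}\sqrt{\frac{\min(\Lambda,T)}T}.$$

*Proof.* Put $\varepsilon=\sqrt{\min(\Lambda,T)/T}$ and $Z=\sum_{k=0}^{\Lambda-1}2^{-k}$. Independently for each coordinate $j$, draw a uniform sign $\theta^j$ and a level $k_j$ with $\mathbb P(k_j=k)=2^{-k}/Z$.

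Place the corresponding one-dimensional instance of Lemma 2(ii) on coordinate $j$. Add these instances, indexing the summands by the product of their index sets. Then $G^j=2^{k_j}$ and $\mathbb EG^j=\Lambda/Z$.

Fix $j$. Simulating the other coordinates turns the given method into a one-dimensional symmetric sign method. By Lemma 2(ii), the expected error on coordinate $j$ is at least
$$\frac\Lambda2\cdot\frac{\varepsilon}{500Z}=\frac{\varepsilon\,\mathbb EG^j}{1000}.$$
Summing over $j$ proves the claim on average over the instances, and hence for one of them. ∎

## 5 Conclusion

We have determined how far the Lipschitz guarantee of SignSGD+ can be made adaptive when only symmetrically corrupted signs are observed. With a known radius, a common noise law for all coordinates and $T\ge\Lambda^3$, the optimal loss is a factor of order $\sqrt{1+\log\ell/\sqrt d}$.

Our constants are large, and our hard instances have many summands. We have not determined the exact rate for small $n$, for $T<\Lambda^3$, or under Assumption 1 with coordinate-dependent noise laws. The corresponding question for the unknown smoothness constant of SignSVRG, which also has access to full gradients, is not addressed here.

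## References

[1] J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? *NeurIPS*, 2021.

[2] A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

[3] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.

[4] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: compressed optimisation for non-convex problems. *ICML*, 2018.

[5] T. T. Cai, H. Wei. Distributed adaptive Gaussian mean estimation with unknown variance: interactive protocol helps adaptation. *Ann. Statist.*, 2022.

[6] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

[7] S. X. Chen, Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 2010.

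[8] X. Chen, T. Chen, H. Sun, Z. S. Wu, M. Hong. Distributed training with heterogeneous data: bridging median- and mean-based algorithms. *NeurIPS*, 2020.

[9] E. Chzhen, S. Schechtman. SignSVRG: fixing SignSGD via variance reduction. arXiv preprint, 2023.

[10] A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.

[11] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[12] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 2006.

[13] J. Haupt, R. Castro, R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inf. Theory*, 2011.

[14] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[15] W. Jiang, Z. Li, L. Zhang. Revisiting distributed sign-based variance reduction. arXiv:2609.18656, 2026.

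[16] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

[17] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.

[18] M. Safaryan, P. Richtárik. Stochastic sign descent methods: new algorithms and better theory. *ICML*, 2021.

[19] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] D. Yu, R. Pan, Y. Liu, D. Zou, T. Zhang. StoSignSGD: unbiased structural stochasticity fixes SignSGD for training large language models. arXiv:2604.15416, 2026.

## A Remaining proofs

*Proof of Lemma 3.* The first four claims follow from the definition and from $\|\Psi_x(s-s'/2)\|\le\sqrt d$.

Let $k=k_*+r$ with $r\ge1$. Let $g,g'$ be the independent subgradients behind the two queries. Neither is clipped, so
$$s=2^{-k}g+\eta,\qquad s'=2^{1-k}g'+\eta'.$$
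Given $g,g'$, the coordinates of $\eta,\eta'$ are independent and centered, and each lies in an interval of length $2$. With $\iota$ the indicator that the probe is executed, put
$$a'=\iota\,q^{-1}2^{-k}\Psi_x(g-g'),\qquad a''=\iota\,q^{-1}\Psi_x(\eta-\eta'/2).$$

Both vectors are centered. We have $\|a'\|\le\iota q^{-1}2^{-r}\sqrt d$, which gives the first bound. Hoeffding's lemma gives the second. Finally, $\mathbb E\langle u,a''\rangle^2\le\|u\|^2/q$ and $\mathbb E[a''\mid\iota,g,g']=0$, which give the third. ∎

*Proof of Lemma 4.* Feige's theorem [12, Theorem 1] implies that independent nonnegative variables $X_t$ with means at most $1$ satisfy
$$\mathbb P\Big(\sum_tX_t<\sum_t\mathbb EX_t+1\Big)\ge\frac1{13}.$$
For $b>0$, apply it to $X_t=1-(Y_t-\mathbb EY_t)/b$. The case $b=0$ is trivial. ∎

**Conditioning on the rest of the run.** The proofs of Lemmas 5 and 6 need independent probes along a fixed trajectory. We obtain them as follows.

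Give each pair (level, weight) its own independent source of randomness for its probes, with fresh variables at each step. Fix $(k,w)$, and let $\mathcal G$ be generated by all other randomness.

Consider the *auxiliary run* in which level $k$ is forbidden to fire at weight $w$. Its iterates, weights and values of $J$ are $\mathcal G$-measurable, and so is its phase $\tilde I$ for the pair $(k,w)$. Given $\mathcal G$, the probes $a_t,b_t$ of level $k$, for $t\in\tilde I$, are independent. They are taken at deterministic points with deterministic rates $w/\kappa_t$. Here $\kappa_t$ denotes the value of $\kappa_k$ at step $t$. It is nondecreasing and lies in $[1,(1+K)^2]$.

The real and auxiliary runs agree until (4) first holds for level $k$ in $\tilde I$. Thus $I(k,w)$ is the initial part of $\tilde I$ ending at that step, or all of $\tilde I$ if there is no such step.

*Proof of Lemma 5.* Let $k=k_*+r$ with $r\ge1$. Fix $w$, write $H=H(w)$, and condition on $\mathcal G$.

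For $\lambda\in\{1,2,4,\dots\}$, consider the initial part of $\tilde I$ on which $\kappa_t\le2\lambda$. Let $A_t,B_t$ be the partial sums of the two probe sequences there, including the empty sums. They are independent martingales. Let $A,B$ be their final values.

*Step 1: firing at any weight.* If level $k$ fires while $\kappa_t\in[\lambda,2\lambda]$, then expanding (4) gives
$$\max_{t,t'}|\langle A_t,B_{t'}\rangle|>\lambda^2H/4.$$
Apply Doob's $L^2$ inequality in each time variable, conditionally on the other martingale. With Lemma 3, this gives
$$\mathbb E\max_{t,t'}\langle A_t,B_{t'}\rangle^2\le16\,\mathbb E\langle A,B\rangle^2\le16\,d(1+d4^{-r})\Big(\frac{2\lambda N}w\Big)^2.$$
By definition, $wH\ge2^{12}N\max(\sqrt d,\,dw^2)$. Markov's inequality and summation over $\lambda$ bound the conditional probability of firing by
$$2^{11}\,\frac{d(1+d4^{-r})N^2}{w^2H^2}\le2^{-13}\big(1+4^{-r}w^{-4}\big).$$
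This is at most $1/32$ when $w\ge2^{-r/2}$.

Let $w_0$ be the smallest allowed weight with $w_0\ge2^{-r/2}$, so that $w_0\le2(1/K+2^{-r/2})$. The event that level $k$ reaches weight $w$ is measurable with respect to the corresponding $\mathcal G$. Hence the final weight $\bar w_k$ satisfies
$$\mathbb P(\bar w_k\ge2^hw_0)\le32^{-h}\quad(h\ge0),\qquad\text{so}\qquad\mathbb E\bar w_k^4\le2w_0^4.$$

By Minkowski's inequality, the $L^4$ norm of $\sum_{l>k_*}\bar w_l$ is at most
$$2^{5/4}\Big(1+\sum_{r\ge1}2^{-r/2}\Big)\le9.$$
All other weights are at most $1$. For a level $l\le k_*$, the $L^4$ norm of $\sqrt{\bar\kappa_l}$ is therefore at most $k_*-l+11$. This is the second claim.

*Step 2: firing at weight $1$.* Now $H=2^{12}DN$. Split $A_t=A_t'+A_t''$ and $B_t=B_t'+B_t''$ as in Lemma 3. If level $k$ fires while $\kappa_t\in[\lambda,2\lambda]$, then one of these four martingales exceeds $\lambda\sqrt H/4$ in norm.

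For $A'$, and likewise for $B'$, Doob's maximal inequality bounds this probability by
$$\frac{16\cdot2\lambda Nd4^{-r}}{\lambda^2H}\le\frac{4^{-r}}{128\lambda}.$$

For $A''$, and likewise for $B''$, take a $\frac12$-net of the unit sphere with at most $5^{d+1}$ points. Some net point $u$ must satisfy $\max_t\langle u,A_t''\rangle>\lambda\sqrt H/8$. This scalar martingale is sub-Gaussian with total variance proxy at most $4\lambda^2N$. By the exponential maximal inequality, the probability is at most
$$5^{d+1}e^{-H/(512N)}=5^{d+1}e^{-8D}\le e^{-8K}.$$

At most $3K$ values of $\lambda$ are relevant, and $r\le K$. So level $k_*+r$ fires at weight $1$ with probability at most
$$4^{-r}/32+6Ke^{-8K}\le4^{-r}.$$
The event $J_N=k_*+r$ requires such a firing. Consequently
$$\mathbb E2^{J_N}\le2^{k_*}\Big(1+\sum_{r\ge1}2^r4^{-r}\Big)=2^{k_*+1}.\qquad∎$$

*Proof of Lemma 6.* Condition on $\mathcal G$, and write $H=H(w)$ and $z_t=\Psi_{x_t}\delta_k(x_t)$. Cut $\tilde I$ into consecutive blocks, closing a block at the first step $t$ at which its sum of $z$'s has norm at least $2\kappa_t\sqrt H$. The last block may remain open. Given $\mathcal G$, the blocks are deterministic.

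Consider a closed block ending at step $t$, and put $\kappa=\kappa_t$. Let $Z,A,B$ be the sums of $z,a,b$ over the block. Set
$$\beta=\frac{2\sqrt d\,\kappa}w,\qquad\rho^2=\frac{dN\kappa}w.$$
By Lemma 3, each probe in the block is within $\beta$ of its mean, and $\mathbb E\|A-Z\|^2\le\rho^2$.

We have $H\ge2^{12}dN/(Kw)$, $w\ge1/K$, and $K^3\le8T\le136N$. Therefore
$$\frac{\beta^2}{\kappa^2H}\le\frac{4K^2}{2^{12}N}\le\frac14,\qquad\frac{6\beta\rho}{\kappa^2H}\le\frac{12K^{3/2}}{2^{12}\sqrt N}\le\frac12.\tag{6}$$

By Lemma 4 and Markov's inequality, with probability at least $\frac1{13}-\frac1{36}\ge\frac1{26}$ we have both
$$\langle A,Z\rangle\ge\|Z\|^2-\beta\|Z\|\qquad\text{and}\qquad\|A\|\le\|Z\|+6\rho.$$
Given such an $A$, apply Lemma 4 again. With probability at least $1/13$,
$$\langle A,B\rangle\ge\langle A,Z\rangle-\beta\|A\|\ge\|Z\|\big(\|Z\|-2\beta\big)-6\beta\rho\ge\tfrac32\kappa^2H.$$
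The last inequality uses (6) and $\|Z\|\ge2\kappa\sqrt H$.

Thus each closed block makes (4) hold with probability at least $1/338$, independently of the other blocks. The number $Y$ of blocks that meet the real phase satisfies
$$\mathbb P(Y>h\mid\mathcal G)\le(337/338)^h,$$
so $\mathbb EY^2\le C$.

Any initial part of a block that ends at step $t$ has a sum of norm at most $2\kappa_t\sqrt H+\sqrt d\le3\kappa_t\sqrt H$. On the real phase, $\kappa_t\le\bar\kappa_k$. Hence
$$\Big\|\sum_{t\in I(k,w)}z_t\Big\|\le3\,Y\bar\kappa_k\sqrt H.$$
The Cauchy–Schwarz inequality completes the proof. ∎
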